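\documentclass{amsart}

\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Simultaneous stabilization: $QA$ versus $H^\infty$]
{Simultaneous stabilization and the $\nu$-metric: $QA$ versus $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball and Sasane showed that Vinnicombe's Fredholm index formula defines a
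$\nu$-metric when $H^\infty$ is replaced by the smaller algebra
$QA=H^\infty\cap VMO$. We ask what this replacement costs in controller
design. We prove that if a controller over $H^\infty$ stabilizes finitely
many plants with normalized coprime factorizations over $QA$, then so does a
controller over $QA$, with an arbitrarily small loss in each stability
margin. The analogous statement is false for an algebra of systems with a
fixed delay. The same construction shows that, over the complex numbers, the
plants with finitely many unstable poles and bounded boundary values are open
and dense in the $\nu$-metric over $QA$. It also shows that the invertible
elements of the algebra $QC$ of quasicontinuous functions are dense, so that
the maximal ideal space of $QC$ has covering dimension one.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the {\em simultaneous stabilization problem}. Fix an integral
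domain $R$ of stable transfer functions, with field of fractions $\mF(R)$.

\medskip

\begin{center}
\parbox{11cm}{Given plants $P_1,\dots,P_n\in\mF(R)^{p\times m}$, find a single
controller $C\in\mF(R)^{m\times p}$ for which all the matrices
$$
H(P_i,C):=\begin{bmatrix}P_i\\ I\end{bmatrix}(I-CP_i)^{-1}
\begin{bmatrix}-C&I\end{bmatrix}
$$
have their entries in $R$.}
\end{center}

\medskip

In the robust version, where $R\subset H^\infty$, one also wants the stability
margins $\mu_{P_i,C}=\|H(P_i,C)\|_\infty^{-1}$ to be large. For $n\geq3$ even
the existence of $C$ is a notoriously hard question \cite{Blo}.

The margin measures the perturbations that a feedback loop tolerates in the
$\nu$-metric of Vinnicombe \cite{Vin}. For nonrational plants Vinnicombe
proposed a formula for this metric involving the Fredholm index of a Toeplitz
operator. Ball and Sasane \cite{BS2}, using their abstract theory \cite{BS1},
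justified the formula when $R$ is the algebra $QA$ of analytic quasicontinuous
functions. Their robustness theorem requires the controller, as well as the
plants, to be defined over $QA$. But the controller is for the designer to
choose, and $H^\infty$ offers many more, for example controllers with delays.
This leads to our question:

\medskip

\begin{center}
{\em For plants over $QA$, can a controller over $H^\infty$ achieve more
than the controllers over $QA$ can?}
\end{center}

\medskip

For the disk algebra in place of $QA$ the answer is no, since one can replace
$C(z)$ by $C(rz)$ with $r$ close to $1$. This uses the uniform continuity of
the coprime factors of the plants, which is not available in $QA$. The answer
does depend on the ring. Over the algebra generated by the disk algebra and a
delay of length $2$, there is a finite family of plants which has no common
stabilizing controller, although a delay of length $1$ stabilizes it
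(Proposition~\ref{prop_delay}).

We show that for $QA$ the answer is again no, up to an arbitrarily small loss
of margin. This holds for finite families of plants with normalized coprime
factorizations over $QA$ (Theorem~\ref{thm_controllers}), and for the worst
margin over a totally bounded family of such plants
(Corollary~\ref{cor_main}). The reason is the following substitute for
dilation (Theorem~\ref{thm_transfer}). If $f$ is a finite tuple of functions
in $QA$ and $g$ is a finite tuple in $H^\infty$, then for every $\eps>0$ there
is a tuple $h$ in $QA$ such that
$$
(f,h)(\mD)\ \textrm{ lies in the $\eps$-neighbourhood of }\ (f,g)(\mD).
$$

Several {\em linear} problems were already known to be solvable within $QA$:
the corona problem \cite{ChaMar}, the scalar Nehari problem \cite{PelKhr},
and the completion of a left invertible matrix \cite{Tol}.
Theorem~\ref{thm_transfer} applies to any requirement that the values of
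$(f,g)$ stay in a compact subset of a given open set, and that open set need
not be convex or connected. We have not found such a result for $QA$ in the
literature.

Our construction also tells us how restrictive the Fredholm condition in
Vinnicombe's formula is. We prove that every function in the algebra $QC$ of
complex quasicontinuous functions becomes invertible after adding a suitable,
arbitrarily small, function from $QA$ (Theorem~\ref{thm_invertible}). Hence
the Fredholm condition holds on an open dense set of plants, and a generic
plant is the sum of a rational matrix and a stable one
(Theorem~\ref{thm_generic}). It also follows that $QC$ has topological stable
rank one and a one-dimensional maximal ideal space. The closest earlier results
that we know concern larger algebras. Laroco \cite{Lar} showed that products of
a possibly infinite Blaschke product and an invertible function are dense in
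$H^\infty$. Su\'arez \cite{Sua} showed that the maximal ideal space of
$H^\infty$ has dimension two, and Mortini and Wick \cite[Theorem~3.7]{MorWic}
showed that the invertible elements of $H^\infty+C(\mT)$ are not dense. The
later proposals \cite{Sas,FreSas} for a $\nu$-metric over all of $H^\infty$
are not used here.

The remaining sections are arranged as follows:
\begin{enumerate}
\item Section~\ref{sec_recap} collects what we need about $QC$ and the
$\nu$-metric.
\item Section~\ref{sec_construction} gives a construction of functions in
$QA$ with constrained values.
\item Section~\ref{sec_transfer} uses it to pass from $H^\infty$ to $QA$.
\item Section~\ref{sec_fredholm} treats the Fredholm condition.
\item Section~\ref{sec_control} answers the question about controllers.
\end{enumerate}

\section{Recap of $QC$ and of the $\nu$-metric}
\label{sec_recap}

We write $\mD$ for the open unit disk, $\mT$ for the unit circle, $dm$ for
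normalized arc length, $dA$ for area, and $|\cdot|$ for the Euclidean norm.
For $0<s<1$ let
$$
\mD_s:=\{z:|z|\leq s\},\qquad \mA_s:=\{z:s\leq|z|<1\}.
$$
A function $F$ on $\mD$ is {\em symmetric} if
$F(\overline z)=\overline{F(z)}$. For holomorphic $F$ this means that the
Taylor coefficients are real. The sign $\lesssim$ hides a constant which
depends at most on the dimensions of the vectors involved.

\medskip

\noindent{\bf The algebras $QC$ and $QA$:} These are
$$
QC:=(H^\infty+C(\mT))\cap\overline{(H^\infty+C(\mT))}=L^\infty\cap VMO,
\qquad QA:=H^\infty\cap QC,
$$
where the bar denotes complex conjugation. Since $QC$ is a $C^*$-algebra, the
set $\inv QC$ of its invertible elements consists of those which are invertible
in $L^\infty$. So a square matrix over $QA$ which is invertible over $H^\infty$
is invertible over $QA$.

We identify $F\in(L^\infty)^k$ with its harmonic extension to $\mD$, and put
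$$
\gamma_F(z)^2:=\int_\mT|F(\zeta)-F(z)|^2\,\frac{1-|z|^2}{|\zeta-z|^2}\,dm(\zeta).
$$
This is the Poisson integral of $|F|^2$ at $z$, minus $|F(z)|^2$. The following
facts are standard; see \cite[Chapters IV, VI, IX]{Gar}. We have $F\in QC^k$ if
and only if $\gamma_F(z)\to0$ as $|z|\to1$. Green's formula gives
\begin{equation}
\label{eq_green}
\gamma_F(z)^2=\frac1\pi\int_\mD\mathcal G(z,w)|\nabla F(w)|^2\,dA(w),
\qquad \mathcal G(z,w):=\log\Big|\frac{1-\overline wz}{z-w}\Big|.
\end{equation}
Also $(1-|z|)|\nabla F(z)|\lesssim\gamma_F(z)$. Finally,
\begin{equation}
\label{eq_dist}
\dist(U,QA)=\dist(U,H^\infty)\qquad(U\in QC).
\end{equation}
Indeed, if $U=a+b$ with $a\in H^\infty$ and $b\in C(\mT)$, then $a\in QA$, and
$b$ has the same distance to the disk algebra as to $H^\infty$.

\medskip

\noindent{\bf The set $\mS(QA,p,m)$:} It consists of the $p\times m$ plants
$P=ND^{-1}=\wt D^{-1}\wt N$ for which the matrices
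$$
G=\begin{bmatrix}N\\ D\end{bmatrix},\qquad
\wt G=\begin{bmatrix}-\wt D&\wt N\end{bmatrix}
$$
have entries in $QA$, are respectively left and right invertible over $QA$, and
are normalized by $G^*G=I$ and $\wt G\wt G^*=I$ on $\mT$. Since $\wt GG=0$, we
then have
\begin{equation}
\label{eq_unitary}
GG^*+\wt G^*\wt G=I\quad\textrm{on }\mT.
\end{equation}

\medskip

\noindent{\bf The metric $d_\nu$:} For $P_1,P_2\in\mS(QA,p,m)$, set
$d_\nu(P_1,P_2):=\|\wt G_2G_1\|_\infty$ if $\det(G_1^*G_2)\in\inv QC$ and the
Toeplitz operator $T_{\det(G_1^*G_2)}$ has index $0$. Otherwise set
$d_\nu(P_1,P_2):=1$. The condition $\det(G_1^*G_2)\in\inv QC$ says that
$T_{G_1^*G_2}$ is Fredholm. On $\inv QC$ the index is locally constant, is
additive on products, changes sign under conjugation, and vanishes on the
invertible elements of $QA$ \cite{BS2}. We put $\mu_{P,C}:=0$ when $C$ does not
stabilize $P$.

\begin{theorem}[Ball and Sasane \cite{BS2}]
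\label{thm_BS}
The function $d_\nu$ is a metric on $\mS(QA,p,m)$, and
$\mu_{P,C}\geq\mu_{P_0,C}-d_\nu(P_0,P)$ for all $P_0,P\in\mS(QA,p,m)$ and
$C\in\mS(QA,m,p)$.
\end{theorem}

\section{A construction of functions in $QA$}
\label{sec_construction}

We will first build a smooth function which is locally a function of the data
$F$, and then correct it to a holomorphic one. The correction rests on Wolff's
estimate for the $\overline\partial$-equation \cite[Chapter~VIII, \S2]{Gar}.

\begin{lemma}
\label{lemma_correction}
Let $F\in QC^k$, $\frac12\leq s<1$, and $\gamma_F\leq\delta\leq1$ on $\mA_s$.
Let $u:\mD\to\mC^l$ be smooth, holomorphic for $|z|<s$, and such that
$$
|u|\leq1,\qquad|\nabla u|\leq M|\nabla F|,\qquad|\Delta u|\leq M|\nabla F|^2
\qquad\textrm{on }\mD.
$$
Then there is an $h\in QA^l$ with $\sup_\mD|h-u|\lesssim M\delta$.
\end{lemma}

\begin{proof}
Let $\Pi(z)$ be the right-hand side of the first formula in \eqref{eq_green},
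with the integral restricted to $\mA_s$. Then $\Pi\leq\gamma_F^2$, and $\Pi$ is
continuous on $\mD$ and harmonic for $|z|<s$. Hence $\Pi\leq\delta^2$ on $\mD$.
Put
$$
v(z):=\frac1{2\pi}\int_\mD\mathcal G(z,w)\Delta u(w)\,dA(w).
$$
Then $|v|\leq M\Pi/2$. So $|v|\leq M\delta^2/2$, $v(z)\to0$ as $|z|\to1$, and
$U:=u+v$ is bounded and harmonic.

As $|\Delta(|u|^2)|\leq(2M^2+2M)|\nabla F|^2$, there is in the same way a
function $v_1$, tending to $0$ at $\mT$, such that $|u|^2+v_1$ is bounded and
harmonic. Its radial limits are $|U|^2$. Thus
$\gamma_U^2=|u|^2+v_1-|u+v|^2$ tends to $0$ at $\mT$, and $U\in QC^l$.

Let $d\omega:=|\nabla F(w)|^2\log(1/|w|)\,dA(w)$ on $\mA_s$. Since
$$
2\,\mathcal G(z,w)\geq\frac{(1-|z|^2)(1-|w|^2)}{|1-\overline wz|^2},
$$
the bound $\Pi\leq\delta^2$ and Carleson's embedding theorem give
$\int|q|\,d\omega\lesssim\delta^2\|q\|_1$ for $q\in H^1$. Let $q$ be a
polynomial with $q(0)=0$. Green's formula on disks of radius tending to $1$
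gives
$$
\int_\mT Uq\,dm=\frac1{2\pi}\int_{\mA_s}
(q\Delta u+4q'\,\overline\partial u)\log\frac1{|w|}\,dA .
$$
Moreover $\int_\mD|q'|^2|q|^{-1}\log(1/|w|)\,dA=2\pi\|q\|_1$, because
$\Delta|q|=|q'|^2/|q|$. By the Cauchy--Schwarz inequality,
$|\int_\mT Uq\,dm|\lesssim(M\delta^2+M\delta)\|q\|_1$. By duality each
component of $U$ is at distance $\lesssim M\delta$ from $H^\infty$. Now
\eqref{eq_dist} gives $h\in QA^l$ with $|U-h|\lesssim M\delta$ on $\mT$, and
hence on $\mD$.
\end{proof}

The next lemma says that, near $\mT$, a vector function of small mean
oscillation is governed by one real parameter. Layering a space by the distance
from a root is a familiar way to approximate it by a tree; see Manning's
bottleneck criterion \cite{Man}. Here the bottlenecks come from the maximum
principle.

Fix $k$ and $\eta>0$. Choose finitely many open balls $B_\alpha\subset\mC^k$ of
radius $2\eta$ such that the concentric balls of radius $\eta$ cover the closed
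unit ball. Choose smooth functions $\chi_\alpha\geq0$ with compact support in
$B_\alpha$ whose sum is $1$ on the closed unit ball. We take this system to be
invariant under complex conjugation.

Let $F\in QC^k$ with $|F|\leq1$. A {\em cell} is a connected component of one
of the open sets $F^{-1}(B_\alpha)\subset\mD$. For $z,w\in\mD$, let
$\Lambda(z,w)$ be the least $n\geq1$ for which there is a chain of cells
$W_1,\dots,W_n$ with $z\in W_1$, $w\in W_n$ and $W_i\cap W_{i+1}\neq\emptyset$.
Then $\Lambda$ is finite and satisfies the triangle inequality. The points $z$
and $w$ are joined by a path whose image under $F$ has diameter at most
$4\eta\Lambda(z,w)$. Given $s$, let
$$
\lambda(z):=\min_{x\in\mD_s}\Lambda(x,z).
$$
Thus $\lambda=1$ on $\mD_s$, and $\lambda$ varies by at most $1$ on each cell.
We smooth $\lambda$ by setting
$$
\rho(z):=\sum_{\alpha:\,F(z)\in B_\alpha}\chi_\alpha(F(z))\min_{W_\alpha(z)}\lambda,
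$$
where $W_\alpha(z)$ is the component of $F^{-1}(B_\alpha)$ containing $z$.

\begin{lemma}
\label{lemma_layers}
Suppose that $\gamma_F<\eta$ on $\mA_s$. Then:
\begin{enumerate}
\item $\lambda-1\leq\rho\leq\lambda$.
\item Near each point of $\mD$, $\rho$ is a constant minus the sum of some of
the functions $\chi_\alpha\circ F$.
\item If $j\geq4$ is an integer and $z,w$ lie in the same component of
$\{|\rho-j|<1\}$, then $\Lambda(z,w)\leq10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each minimum in the definition of $\rho(z)$ is $\lambda(z)$ or $\lambda(z)-1$.
Near a point $z_0$, the cell $W_\alpha(z)$ does not depend on $z$ if
$F(z_0)\in B_\alpha$, and $\chi_\alpha\circ F$ vanishes otherwise. This proves
(1) and (2).

Next we show that every $x\in\mA_s$ lies in a cell which is not relatively
compact in $\mD$. The component $\Omega$ of $\{|F-F(x)|<\eta\}$ containing $x$
is contained in a cell. The Poisson integral $\mathcal H_x$ of $|F-F(x)|^2$
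majorizes $|F-F(x)|^2$ in $\mD$, and so
\begin{equation}
\label{eq_majorant}
\mathcal H_x\geq\eta^2\ \textrm{ on }\mD\cap\partial\Omega,\qquad
\mathcal H_x(x)=\gamma_F(x)^2.
\end{equation}
By the minimum principle, $\Omega$ is not relatively compact in $\mD$.

Now let $z,w$ be as in (3), and join them by a path $\beta_3$ in
$\{|\rho-j|<1\}$. By (1), $\lambda\in\{j,j+1\}$ on $\beta_3$. Let $\beta_1$ be a
path from $0$ to $z$ which runs first in $\mD_s$ and then in a shortest chain of
cells from $\mD_s$ to $z$. A point $y$ in the $i$th cell of that chain has
$\lambda(y)\leq i$, whence
\begin{equation}
\label{eq_chain}
\Lambda(y,z)\leq\lambda(z)-i+1\leq j+2-\lambda(y).
\end{equation}
Choose $\beta_2$ from $0$ to $w$ in the same way. The three paths form a closed
curve $\beta$. Let $O_1,O_2,O_3$ be the unions of the cells meeting
$\beta_1\cup\mD_s$, $\beta_2$, $\beta_3$, respectively, and let
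$O:=O_1\cup O_2\cup O_3$.

A point in a bounded component of $\mC\setminus\beta$ lies either in $\mD_s$ or
in a cell which is not relatively compact in $\mD$, and such a cell must meet
$\beta$. So all these points belong to $O$. Thus $\beta$ has winding number $0$
about every point outside $O$, and so it is homologous to zero in $O$.

Suppose that $O_1\cap O_2\cap O_3$ were empty. The three functions
$\dist(\cdot,\mC\setminus O_i)$, divided by their sum, would then be the
barycentric coordinates of a continuous map from $O$ to the boundary of a
triangle. The $i$th coordinate is positive on $\beta_i$. So the image of
$\beta_i$ avoids the side opposite the $i$th vertex, and its endpoints lie in
the interiors of the other two sides, one in each. Hence the image of $\beta$
goes once round the triangle, which is impossible for a curve homologous to
zero.

Take $x\in O_1\cap O_2\cap O_3$. Since $x\in O_3$, we have $\lambda(x)\geq j-1$.
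Since $x\in O_1$, it shares a cell with some $y\in\beta_1\cup\mD_s$, and
$\lambda(y)\geq j-2\geq2$. So $y\notin\mD_s$, and \eqref{eq_chain} gives
$\Lambda(y,z)\leq4$. Therefore $\Lambda(x,z)\leq5$, and likewise
$\Lambda(x,w)\leq5$.
\end{proof}

We can now give the construction. In the statement, $Y(x)$ should be thought of
as the set of values permitted at $x$. No continuity of $Y$ or $y$ is assumed.

\begin{proposition}
\label{prop_construction}
Given $k\geq l\geq1$ and $\eps>0$, there is a $\delta>0$ with the following
property. Let $\frac12\leq s<1$, and let $F\in QC^k$ satisfy $|F|\leq1$ and
$\gamma_F\leq\delta$ on $\mA_s$. Suppose that the last $l$ components of $F$
form a holomorphic function $g_0$. Write $x\sim x'$ if $x$ and $x'$ are joined
by a path in $\mD$ whose image under $F$ has diameter at most $\eps$.

For each $x\in\mA_s$, let a point $y(x)$ and a connected subset $Y(x)$ of the
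closed unit ball of $\mC^l$ be given, such that
\begin{itemize}
\item[(Y1)] $y(x)=g_0(x)$ if $|x|=s$;
\item[(Y2)] $y(x')\in Y(x)$ if $x,x'\in\mA_s$ and $x\sim x'$.
\end{itemize}
Then there is an $h\in QA^l$ such that $|h-g_0|\leq\eps$ on $\mD_s$, and such
that for each $z\in\mA_s$ there is an $x\in\mA_s$ with
$$
|F(z)-F(x)|\leq\eps\quad\textrm{and}\quad\dist(h(z),Y(x))\leq2\eps.
$$
The function $h$ can be taken symmetric if, in addition,
\begin{itemize}
\item[(Y3)] $F$ and $y$ are symmetric, $Y(\overline x)$ is the complex conjugate
of $Y(x)$, and for real $x\sim x'$ in $\mA_s$ the points $y(x)$, $y(x')$ lie in
one component of $Y(x)\cap\mR^l$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\eta:=\eps/104$, so that $\Lambda(x,x')\leq26$ implies $x\sim x'$. We
require $\delta\leq\min\{1,\eta/2\}$, and use Lemma~\ref{lemma_layers}.

\smallskip

\noindent{\em Step 1: a graph.} For an integer $j\geq4$, a {\em vertex} of level
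$j$ is a component of $\{|\rho-j|<1\}$, and an {\em edge} of level $j$ is a
component of $\{j<\rho<j+1\}$. The level is regarded as part of the data. All
these sets lie in $\mA_s$. Each edge of level $j$ lies in exactly one vertex of
level $j$ and exactly one of level $j+1$.

For a vertex $V$ of level at least $5$, choose any $x_V\in V$. For a vertex $V$
of level $4$, choose $x_V$ with $|x_V|=s$ and $\Lambda(x_V,\cdot)\leq16$ on $V$.
This is possible by Lemma~\ref{lemma_layers}(3), since $\lambda\leq5$ on $V$ and
a chain from $\mD_s$ to $V$ meets the circle $|x|=s$.

Let an edge $E$ of level $j$ lie in the vertices $V$ and $V'$, of levels $j$ and
$j+1$. Then $\Lambda(x_V,x_{V'})\leq26$. By (Y2), both $y(x_V)$ and $y(x_{V'})$
belong to the connected set $Y(x_V)$. So they are joined by a finite sequence of
points of $Y(x_V)$ with steps of length at most $\eps$. In a shortest such
sequence, nonconsecutive points are more than $\eps$ apart. Hence the number of
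steps is at most some $n_0=n_0(\eps,l)$. Repeating points, we may assume that it
equals $n_0$.

Fix a smooth $\sigma:\mR\to[0,1]$ which is $0$ on $(-\infty,\frac13]$ and $1$ on
$[\frac23,\infty)$. If the points of the sequence are $p_0,\dots,p_{n_0}$, put
$$
\Gamma_E(t):=p_0+\sum_{i=0}^{n_0-1}\sigma(n_0t-i)(p_{i+1}-p_i)\qquad(0\leq t\leq1).
$$
This curve runs from $y(x_V)$ to $y(x_{V'})$ in the closed unit ball and stays
within $\eps$ of $Y(x_V)$. Its first two derivatives are bounded in terms of
$\eps$ and $l$.

\smallskip

\noindent{\em Step 2: a smooth solution.} Define $u:\mD\to\mC^l$ by
$$
u:=\begin{cases}
g_0&\textrm{on }\{\rho\leq3\},\\
g_0+\sigma(\rho-3)\,(y(x_V)-g_0)&\textrm{on }V\cap\{\rho<4\},\ V\textrm{ a vertex of level }4,\\
y(x_V)&\textrm{on }V\cap\{\rho=j\},\ V\textrm{ a vertex of level }j,\\
\Gamma_E(\rho-j)&\textrm{on an edge }E\textrm{ of level }j.
\end{cases}
$$
We have $u=g_0$ on $\{\rho<3+\frac13\}$, which contains $\mD_s$. We also have
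$u=y(x_V)$ on $V\cap\{|\rho-j|<1/(3n_0)\}$ for each vertex $V$ of level $j$. So
$u$ is smooth, and $|u|\leq1$.

For every $z\in\mA_s$ there is an $x\in\mA_s$ with $x\sim z$ and
$\dist(u(z),Y(x))\leq\eps$. If $\rho(z)\leq3$, take $x$ with $|x|=s$ and
$\Lambda(x,z)\leq4$. If $3<\rho(z)<4$, take $x=x_V$ for the vertex of level $4$
containing $z$. In both cases $|u(z)-y(x)|\leq|g_0(z)-g_0(x)|\leq\eps$ by (Y1).
If $j\leq\rho(z)<j+1$ with $j\geq4$, take $x=x_V$ for the vertex of level $j$
containing $z$.

\smallskip

\noindent{\em Step 3: the correction.} By Lemma~\ref{lemma_layers}(2), and since
$g_0$ is a part of $F$, we have locally $u=\Phi\circ F$. Here the first two
derivatives of $\Phi$ are bounded on the closed unit ball in terms of $\eps,k,l$
alone. As $F$ is harmonic, $|\nabla u|\leq M|\nabla F|$ and
$|\Delta u|\leq M|\nabla F|^2$ with $M=M(\eps,k,l)$. So if $\delta$ is small
enough in terms of $\eps,k,l$, then Lemma~\ref{lemma_correction} gives
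$h\in QA^l$ with $|h-u|\leq\eps$ on $\mD$. This $h$ has the required properties.

\smallskip

\noindent{\em Step 4: symmetry.} Assume (Y3). Then $\rho(\overline z)=\rho(z)$,
so conjugation permutes the vertices and the edges. We claim that $x_V$ can be
chosen real when $V$ is invariant under conjugation. Such a $V$ contains a real
point $z$, and this settles the levels $j\geq5$.

For level $4$, suppose for definiteness that $z>s$. Let $\beta$ be a path from
$z$ to the circle $|x|=s$ within a chain of at most five cells, and let $\Omega$
be the component of $\{|F-F(s)|<\eta\}$ containing $s$. It suffices to show that
$\Omega$ meets $\beta$, for then $\Lambda(s,z)\leq6$ and we may take $x_V=s$.

Suppose not, and use the coordinate $w=(x-s)/(1-sx)$. In this coordinate $\beta$
starts on the positive real axis, avoids $0$, and reaches the imaginary axis.
Stop it when it first does so. This arc and its three images under the
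reflections in the axes form a closed curve with winding number $\pm1$ about
$0$. Since $\Omega$ is invariant under conjugation, the curve misses
$\Omega\cap(-\Omega)$. So the component of $\Omega\cap(-\Omega)$ containing $0$
is relatively compact in $\mD$. By \eqref{eq_majorant},
$\mathcal H_s(w)+\mathcal H_s(-w)\geq\eta^2$ on its boundary. Thus
$2\gamma_F(s)^2\geq\eta^2$, contrary to $\delta\leq\eta/2$. This proves the
claim.

Choose the other points $x_V$ in conjugate pairs. An invariant edge lies in two
invariant vertices, so by (Y3) its curve $\Gamma_E$ can be taken in $\mR^l$.
Choose the other curves in conjugate pairs. Then $u$ is symmetric, and the bound
$|h-u|\leq\eps$ persists when $h(z)$ is replaced by
$\frac12(h(z)+\overline{h(\overline z)})$.
\end{proof}

In both applications the radius $s$ is supplied by the following lemma.

\begin{lemma}
\label{lemma_radii}
Let $f\in QC^k$ and $\eps,\delta>0$. For every $r<1$ close enough to $1$, there
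is an $s\in(r,1)$ such that:
\begin{enumerate}
\item $1-s\leq\eps(1-r)$;
\item $|f(tx)-f(x)|<\eps$ for $x\in\mD_s$ and $r\leq t\leq1$;
\item $\gamma_{(f,g_0)}\leq\delta$ on $\mA_s$ for every holomorphic
$g_0:\mD\to\mC^l$ with $|g_0|\leq1$ and $|g_0'|\leq1/(1-r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g_0$ as in (3),
$$
\gamma_{g_0}(z)^2\leq2(1-|z|)\int_\mT
\min\Big\{\frac4{|\zeta-z|^2},\frac1{(1-r)^2}\Big\}\,dm(\zeta)
\lesssim\frac{1-|z|}{1-r}.
$$
So we can fix a positive $\tau<\min\{1,\eps\}$, independent of $r$, such that
$\gamma_{g_0}\leq\delta/2$ on $\mA_s$ when $1-s=\tau(1-r)$. For $r$ near $1$ we
also have $\gamma_f\leq\delta/2$ on $\mA_s$. Finally
$(1-|z|)|\nabla f(z)|\to0$ as $|z|\to1$, and hence
$(1-r)\max_{\mD_s}|\nabla f|\to0$ as $r\to1$. This gives (2).
\end{proof}

\section{Passing from $H^\infty$ to $QA$}
\label{sec_transfer}

\begin{theorem}
\label{thm_transfer}
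Let $f\in QC^k$, $g\in(H^\infty)^l$, $\eps>0$, and let $Z\subset\mD$ be compact.
Then there is an $h\in QA^l$ such that $|h-g|<\eps$ on $Z$, and such that for
every $z\in\mD$ there is a $w\in\mD$ with
$$
|f(z)-f(w)|<\eps\quad\textrm{and}\quad|h(z)-g(w)|<\eps.
$$
If $g$ is symmetric, then $h$ can be chosen symmetric.
\end{theorem}

\begin{proof}
We can write $f=f_1+if_2$ with symmetric $f_1,f_2\in QC^k$ and replace $f$ by
$(f_1,f_2)$. So we may assume that $f$ is symmetric. After scaling,
$|f|,|g|\leq\frac12$. It suffices to obtain the bounds with $3\eps$ in place of
$\eps$.

Take $\delta$ from Proposition~\ref{prop_construction}, for the dimensions of
$(f,g)$ and $g$. Take $r\geq\frac12$ and $s$ as in Lemma~\ref{lemma_radii}, with
$r$ so close to $1$ that $Z\subset\mD_s$ and $g_0(z):=g(rz)$ is within $\eps$ of
$g$ on $Z$. By Cauchy's estimate $|g_0'|\leq1/(1-r)$, so $F:=(f,g_0)$ satisfies
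$\gamma_F\leq\delta$ on $\mA_s$. For $x\in\mA_s$, let $\Omega_x$ be the
component of $\{|f-f(x)|<2\eps\}$ containing $x$, and put
$$
Y(x):=g(\Omega_x),\qquad
y(x):=\begin{cases}g(rx)&\textrm{if }|x|=s,\\ g(x)&\textrm{if }|x|>s.\end{cases}
$$
Then (Y1) holds. If $x\sim x'$, then $x'\in\Omega_x$. If also $|x'|=s$, then the
segment from $x'$ to $rx'$ lies in $\Omega_x$ by Lemma~\ref{lemma_radii}(2).
Hence (Y2) holds.

Suppose that $g$ is symmetric, and that the real points $x\sim x'$ are joined by
a path $\beta$ on which $|f-f(x)|\leq\eps$. The same bound holds on the mirror
image of $\beta$. The closed curve formed by the two paths has odd winding
number about each point of the interval between $x$ and $x'$ through which it
does not pass. By the maximum principle, $|f-f(x)|\leq\eps$ on that interval.
So $y(x)$ and $y(x')$ are values of $g$ on a real interval contained in
$\Omega_x$, and (Y3) holds.

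Let $h$ be given by Proposition~\ref{prop_construction}. Then $|h-g|\leq2\eps$
on $Z$. For $z\in\mD_s$ take $w=rz$. For $z\in\mA_s$ there are $x\in\mA_s$ and
$w\in\Omega_x$ with $|f(z)-f(x)|\leq\eps$ and $|h(z)-g(w)|<3\eps$. Then also
$|f(z)-f(w)|<3\eps$.
\end{proof}

One cannot ask for the range of $(f,h)$ to lie in the closure of the range of
$(f,g)$. Let
\begin{equation}
\label{eq_theta}
\theta(z):=\exp\Big(-\frac{1+z}{1-z}\Big)
\end{equation}
be the delay of length $1$, transplanted to the disk. For
$f=(1-z,(1-z)\theta)$ and $g=\theta$, such an inclusion forces $h=\theta$, which
is not in $QA$.

We will need to recognize the elements of $\mS(QA,p,m)$. The next lemma is
essentially known \cite{Tol}, but it is now quickly deduced from two facts about
$H^\infty$. First, a left invertible matrix over $H^\infty$ can be completed by
further columns to an invertible one \cite{Tol}. Second, a bounded, uniformly
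positive definite matrix function on $\mT$ equals $U^*U$ for some $U$ invertible
over $H^\infty$ \cite{WieMas}.

\begin{lemma}
\label{lemma_factorization}
Let $G=\left[\begin{smallmatrix}N\\ D\end{smallmatrix}\right]\in QA^{(p+m)\times m}$
be left invertible over $H^\infty$, with $\det D\not\equiv0$. Then
$ND^{-1}\in\mS(QA,p,m)$, and $GU^{-1}$ is normalized for some $U$ invertible
over $QA$. The transposed statement holds for left factorizations.
\end{lemma}

\begin{proof}
Complete $G$ to an invertible matrix over $H^\infty$. By
Theorem~\ref{thm_transfer}, the new columns can be replaced by columns over $QA$
in such a way that the determinant stays bounded away from $0$ on $\mD$. The
resulting matrix is invertible over $QA$. The first $m$ rows of its inverse form
a left inverse of $G$. The last $p$ rows form a right invertible matrix
$\wt G=[\,-\wt D\;\;\wt N\,]$ with $\wt GG=0$. Since
$\wt G=\wt D\,[\,-I\;\;ND^{-1}\,]$ has rank $p$, we get $\det\wt D\not\equiv0$
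and $ND^{-1}=\wt D^{-1}\wt N$.

Write $G^*G=U^*U$ with $U$ invertible over $H^\infty$. Then $U^*=G^*GU^{-1}$ has
entries in the algebra $H^\infty+C(\mT)$. So $U$ has entries in $QA$, and hence
so does $U^{-1}$. The matrix $\wt G$ is normalized in the same way.
\end{proof}

\section{The Fredholm condition when $R=QA$}
\label{sec_fredholm}

Throughout this section perturbations have complex coefficients. To apply
Proposition~\ref{prop_construction}, we have to move a curve away from the
origin by an amount which does not depend on its scale. The use of peak
functions for such a purpose is in the spirit of Donaldson \cite{Don}. We choose
their coefficients by the Lov\'asz local lemma \cite[Chapter~5]{AloSpe}, which
says the following. Suppose that each of finitely many events has probability at
most $p$, and is independent of the family of all but at most $d$ of the others.
If $ep(d+1)\leq1$, then with positive probability none of the events occurs.

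\begin{lemma}
\label{lemma_avoid}
There are absolute constants $0<c\leq1\leq\kappa$ with the following property.
If $J\geq1$ is an integer and $\psi\in C^1(\mT)$ satisfies $|\psi'|\leq J$, then
there is a function $q$, holomorphic near the closed disk, such that
$$
|q|\leq\kappa\ \textrm{ and }\ |q'|\leq\kappa J\ \textrm{ on }\mD,\qquad
|\psi+q|\geq c\ \textrm{ on }\mT.
$$
\end{lemma}

\begin{proof}
For $j\in\mZ/J\mZ$, let $I_j$ be the closed arc of length $2\pi/J$ centred at
$\zeta_j:=e^{2\pi ij/J}$, and let
$$
k_j(z):=\big(1+J(1-\overline{\zeta_j}z)\big)^{-3}.
$$
On the closed disk, $|k_j(z)|\leq(1+J^2|z-\zeta_j|^2)^{-3/2}$ and
$|k_j'|\leq3J|k_j|$. So $3\sum_j|k_j|\leq\kappa$ there, for an absolute constant
$\kappa\geq1$. Write $|i-j|$ for the cyclic distance. For an integer $L\geq1$ we
have on $I_j$
$$
|k_j|\geq(1+\pi)^{-3},\qquad\sum_{|i-j|>L}|k_i|\leq c:=\kappa_1L^{-2},
$$
with an absolute constant $\kappa_1$. We take $L$ so large that $2c\leq1$.

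Let the $a_j$ be independent and uniformly distributed in $\mD$, and let
$q:=\sum_ja_jk_j$. Put $\psi_j:=\psi+\sum_{0<|i-j|\leq L}a_ik_i$. Let
$\mathcal E_j$ be the event that $|\psi_j+a_jk_j|<2c$ somewhere on $I_j$.

Fix all the $a_i$ with $i\neq j$. If $|\psi_j|>2$ throughout $I_j$, then
$\mathcal E_j$ cannot occur. Otherwise $|\psi_j|\lesssim1$ on $I_j$, since
$|\psi_j'|\leq(1+\kappa)J$. Then the curve $(-\psi_j/k_j)|_{I_j}$ has length
$\lesssim1$, and $\mathcal E_j$ requires $a_j$ to be within $2(1+\pi)^3c$ of it.
So $\mathcal E_j$ has probability $\lesssim L^{-2}$. It is independent of the
family of the $\mathcal E_i$ with $|i-j|>2L$. If $L$ is a large enough absolute
constant, then the local lemma, with $d=4L$, gives coefficients for which no
$\mathcal E_j$ occurs. For these, $|\psi+q|\geq2c-c$ on $\mT$.
\end{proof}

\begin{theorem}
\label{thm_invertible}
For every $\varphi\in QC$ there are functions $h\in QA$ of arbitrarily small
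norm such that $\varphi+h\in\inv QC$.
\end{theorem}

\begin{proof}
We may assume that $|\varphi|\leq\frac12$. Let $0<t\leq1/(2\kappa)$ and
$\eps:=ct/8$. Take $\delta$ from Proposition~\ref{prop_construction} with $k=2$
and $l=1$. Take $r\geq\frac12$ and $s$ as in Lemma~\ref{lemma_radii} for
$f=\varphi$, and let $J:=\lceil1/(1-r)\rceil$. If $r$ is close enough to $1$,
then $\psi(\zeta):=\varphi(r\zeta)/t$ satisfies $|\psi'|\leq J$. Let $q$ be
given by Lemma~\ref{lemma_avoid}, and put $g_0:=tq$. Then
$$
|g_0|\leq\kappa t\leq\tfrac12,\qquad|g_0'|\leq\tfrac12J\leq\tfrac1{1-r},\qquad
|\varphi(r\zeta)+g_0(\zeta)|\geq8\eps\quad(\zeta\in\mT).
$$
By Lemma~\ref{lemma_radii}, $F:=(\varphi,g_0)$ satisfies $\gamma_F\leq\delta$ on
$\mA_s$. Also $|\varphi(s\zeta)-\varphi(r\zeta)|$ and $|g_0(s\zeta)-g_0(\zeta)|$
are at most $\eps$. Hence $|\varphi+g_0|\geq6\eps$ on the circle $|x|=s$.

Put $y:=g_0$ on this circle. For $|x|>s$, choose $y(x)$ of modulus $\kappa t$
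with $|\varphi(x)+y(x)|=|\varphi(x)|+\kappa t$. Then $|\varphi+y|\geq6\eps$ on
$\mA_s$. The set
$$
Y(x):=\{w\in\mC:\ |w|\leq\kappa t,\ |\varphi(x)+w|\geq5\eps\}
$$
is a closed disk minus an open disk of smaller radius, so it is connected.
Conditions (Y1) and (Y2) hold. Proposition~\ref{prop_construction} gives
$h\in QA$ with $|h|\leq\kappa t+2\eps$ and $|\varphi+h|\geq2\eps$ on $\mA_s$,
and hence almost everywhere on $\mT$. Since $t$ can be arbitrarily small, the
theorem follows.
\end{proof}

\begin{corollary}
The set $\inv QC$ is dense in $QC$, and the maximal ideal space of $QC$ has
covering dimension one.
\end{corollary}

\begin{proof}
For a compact Hausdorff space $X$, the invertible elements are dense in $C(X)$
if and only if $\dim X\leq1$ \cite[Proposition~1.7]{Rie}. It remains to exclude
dimension zero. An idempotent $\varphi\in QC$ has
$\gamma_\varphi^2=\varphi(1-\varphi)$ on $\mD$. Since annuli are connected,
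$\varphi(z)$ tends uniformly to $0$ or to $1$ as $|z|\to1$, so $\varphi$ is
constant. Thus the maximal ideal space is connected, and it has more than one
point.
\end{proof}

\begin{theorem}
\label{thm_generic}
Let $P_0\in\mS(QA,p,m)$. The plants $P$ for which $T_{G_0^*G}$ is Fredholm form
an open dense subset of $(\mS(QA,p,m),d_\nu)$. For $P_0=0$, this subset consists
of those $P\in\mS(QA,p,m)$ which are the sum of a matrix over $QA$ and a
rational matrix without poles on $\mT$.
\end{theorem}

\begin{proof}
Suppose that the least singular value of $G_0^*G$ is at least $a>0$ almost
everywhere. Let $P'$ satisfy $d:=d_\nu(P',P)<1$, so that
$\|\wt GG'\|_\infty=d$. By \eqref{eq_unitary}, the least singular value of
$G^*G'$ is at least $\sqrt{1-d^2}$, and
$$
G_0^*G'=(G_0^*G)(G^*G')+G_0^*\wt G^*(\wt GG').
$$
So the least singular value of $G_0^*G'$ is at least $a\sqrt{1-d^2}-d$. This
proves openness.

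Now let $P$ be arbitrary. There are arbitrarily small diagonal matrices $E$ over
$QA$ for which all the leading principal minors of $G_0^*G+E$ lie in $\inv QC$.
Indeed, suppose that $E_{11},\dots,E_{i-1,i-1}$ have been chosen. The $i$th
minor is then the preceding one times $\varphi_i+E_{ii}$, with $\varphi_i\in QC$
already determined, and Theorem~\ref{thm_invertible} applies.

For small $E$, the matrix $G+G_0E$ satisfies the assumptions of
Lemma~\ref{lemma_factorization}. It defines a plant $P'\in\mS(QA,p,m)$ with
normalized $G'=(G+G_0E)U^{-1}$, where
$\|U^{-1}\|_\infty\leq1/(1-\|E\|_\infty)$. The matrix
$G_0^*G'=(G_0^*G+E)U^{-1}$ is invertible over $QC$. Also
$$
\det\big((G')^*G\big)=\overline{\det U^{-1}}\,\det(I+E^*G_0^*G)
$$
is invertible with index $0$ when $E$ is small. Therefore
$$
d_\nu(P',P)=\|\wt GG_0EU^{-1}\|_\infty\leq\frac{\|E\|_\infty}{1-\|E\|_\infty},
$$
which proves density.

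For $P_0=0$ the condition reads $\det D\in\inv QC$. If it holds, then $P$ has
entries in $QC$. Since $\gamma_{\det D}\to0$, the function $|\det D|$ is bounded
below on some annulus $\mA_s$. So $P$ has finitely many poles in $\mD$, and
subtracting its principal parts leaves a matrix over $H^\infty\cap QC$.
Conversely, if $P$ is bounded on $\mT$ and $XN+YD=I$ over $QA$, then
$D^{-1}=XP+Y$ is bounded on $\mT$.
\end{proof}

\section{Simultaneous stabilization when $R=QA$}
\label{sec_control}

We first show that enlarging the ring of the controller to $H^\infty$ can make a
difference. Let $\theta$ be as in \eqref{eq_theta}, and let $R_2$ be the closed
unital subalgebra of $H^\infty$ generated by $z$ and $\theta^2$. For $a\in\mC$
put
$$
N_a:=\frac{\sinh(a\theta)}{\theta},\qquad D_a:=\cosh(a\theta),\qquad
P_a:=\frac{N_a}{D_a}.
$$
Then $N_a,D_a\in R_2$, and they are coprime because $D_a^2-\theta^2N_a^2=1$.

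\begin{proposition}
\label{prop_delay}
The controller $\theta$ stabilizes every $P_a$ over $H^\infty$, but some finite
family of the plants $P_a$ is not simultaneously stabilizable over $R_2$.
\end{proposition}

\begin{proof}
The first assertion holds because $D_a-\theta N_a=e^{-a\theta}$ is invertible.
Suppose that the second is false. Let $A_1\subset A_2\subset\cdots$ be finite
sets containing $0$ and $\pm\frac12$, with union dense in $\mC$, and let $C_n$
stabilize $P_a$ over $R_2$ for all $a\in A_n$. Taking $a=0$ shows that
$C_n\in R_2$. By coprimeness, $D_a-C_nN_a$ is invertible in $R_2$ for
$a\in A_n$.

The function $\theta^2$ takes each unimodular value at points of $\mT$
arbitrarily near $1$. So $z\mapsto1$, $\theta^2\mapsto w$ extends to a
contractive homomorphism from $R_2$ to the disk algebra in the variable $w$. Let
$c_n$ be the image of $C_n$. Then $\cosh(at)-c_n(t^2)\sinh(at)/t$ has no zeros in
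$\mD$, and so
$$
\psi_n(t):=\frac{c_n(t^2)+t}{c_n(t^2)-t}\neq e^{2at}\qquad(0<|t|<1,\ a\in A_n).
$$
In particular $\psi_n(t)$ avoids the three distinct values $1,e^t,e^{-t}$. By
Montel's theorem, applied to the cross ratios, a subsequence of $(\psi_n)$
converges locally uniformly in the spherical metric on $0<|t|<1$. The limit
$\psi$ satisfies $\psi(-t)=1/\psi(t)$, so it is not identically $0$ or $\infty$.

Take a small disk on which $\psi\neq0,\infty$. Two branches of
$(\log\psi(t))/(2t)$ there differ by $\pi i/t$. So one of them is nonconstant,
and takes a value $a\in\bigcup_nA_n$. Then $\psi(t)-e^{2at}$ has an isolated
zero, which contradicts Hurwitz's theorem.
\end{proof}

This cannot happen over $QA$.

\begin{theorem}
\label{thm_controllers}
Let $P_1,\dots,P_n\in\mS(QA,p,m)$ be stabilized over $H^\infty$ by
$C\in\mF(H^\infty)^{m\times p}$, and let $\eps>0$. Then there is a
$C'\in\mS(QA,m,p)$ which stabilizes all the $P_i$ over $QA$, with
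$$
\mu_{P_i,C'}>\mu_{P_i,C}-\eps\qquad(1\leq i\leq n).
$$
If $C$ has one of the following properties, then $C'$ can be chosen with that
property: it is stable; it is stable with a stable inverse; it is block diagonal
with a given pattern; it has a left coprime factorization with real Taylor
coefficients.
\end{theorem}

\begin{proof}
Let $L$ be a left inverse of $G_1$ over $QA$. The matrix
$$
LH(P_1,C)=D_1^{-1}(I-CP_1)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
$$
has entries in $H^\infty$ and has the right inverse $G_1$. So $C$ has a left
coprime factorization over $H^\infty$. Let $C=\wt D_C^{-1}\wt N_C$ be any such
factorization, and put $\wt K:=[\,-\wt N_C\;\;\wt D_C\,]$. Then
\begin{equation}
\label{eq_closed_loop}
H(P_i,C)=G_i(\wt KG_i)^{-1}\wt K.
\end{equation}
Since $G_i$ is left invertible and $\wt K$ is right invertible, each $\wt KG_i$
is invertible over $H^\infty$.

Let $X$ be the closure of the range of $(G_1,\dots,G_n,\wt K)$ on $\mD$. It is a
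compact set of tuples of constant matrices, on which none of the functions
$\det(\wt KG_i)$ vanishes. By continuity there is a neighbourhood of $X$ on
which these determinants are bounded away from $0$ and
$$
\|G_i(\wt KG_i)^{-1}\wt K\|^{-1}\geq\mu_{P_i,C}-\eps/2\qquad(1\leq i\leq n).
$$
Let $f$ list the entries of the $G_i$ and the constant entries of $\wt K$, and
let $g$ list the other entries of $\wt K$. Theorem~\ref{thm_transfer} gives a
matrix $\wt K'=[\,-\wt N_C'\;\;\wt D_C'\,]$ over $QA$, which retains the
constant entries of $\wt K$, such that the range of $(G_1,\dots,G_n,\wt K')$
lies in this neighbourhood. We can also make $\wt K'$ close to $\wt K$ at a
point where $\det\wt D_C\neq0$, so that $\det\wt D_C'\not\equiv0$.

Each $\wt K'G_i$ is then invertible over $QA$, and in particular $\wt K'$ is
right invertible. By Lemma~\ref{lemma_factorization},
$C':=(\wt D_C')^{-1}\wt N_C'$ belongs to $\mS(QA,m,p)$. Formula
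\eqref{eq_closed_loop} for $C'$ shows that it stabilizes each $P_i$ with the
stated margin.

If $C$ is stable, use $\wt K=[\,-C\;\;I\,]$. If $C^{-1}$ is stable too, shrink
the neighbourhood so that $\det\wt N_C$ is bounded away from $0$ on it. If
$\wt K$ is symmetric, use the last part of Theorem~\ref{thm_transfer}.

Finally let $C$ be block diagonal. The rows over $H^\infty$ of the form
$b\,[\,-C\;\;I\,]$ make up the range of the idempotent $H(P_1,C)$ acting on
rows. This module is the direct sum of the corresponding modules for the blocks.
Each of those is therefore a direct summand of a free module of finite rank.
Since $H^\infty$ is projective free \cite[Example~4.3]{BruSas}, each has a
basis. These bases give a left coprime factorization in which $\wt N_C$ and
$\wt D_C$ are block diagonal, and the zero entries are retained in $\wt K'$.
\end{proof}

Combining this with the robustness theorem of Ball and Sasane, we can also treat
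infinite families.

\begin{corollary}
\label{cor_main}
If $\mathcal P$ is a nonempty, totally bounded subset of
$(\mS(QA,p,m),d_\nu)$, then
$$
\sup_{C\in\mS(QA,m,p)}\ \inf_{P\in\mathcal P}\mu_{P,C}
=\sup_{C\in\mF(H^\infty)^{m\times p}}\ \inf_{P\in\mathcal P}\mu_{P,C},
$$
where stabilization is over $QA$ on the left and over $H^\infty$ on the right.
\end{corollary}

\begin{proof}
The left-hand side is clearly at most the right-hand side. Let $C$ be a
controller over $H^\infty$ with $b:=\inf_{P\in\mathcal P}\mu_{P,C}>0$, and let
$\eps>0$. Apply Theorem~\ref{thm_controllers} to a finite $\eps$-net in
$\mathcal P$. By Theorem~\ref{thm_BS}, the resulting $C'\in\mS(QA,m,p)$
satisfies $\mu_{P,C'}\geq b-2\eps$ for all $P\in\mathcal P$.
\end{proof}

\end{document}
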